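# How many jumps are needed to smooth subject to a given number of local extreme values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of Majidi and Davies of finding the smoothest function in a taut string tube, with both ends tied and $K\ge1$ prescribed local extreme values. Exact cyclic relaxation by step functions converges if $K+4$ jumps are allowed. With $K+3$ jumps it can fail, even when started at the taut string. The QSOR method, whose steps have at most four jumps, has fixed points which are not optimal, contrary to its published convergence theorem. We also bound from above and below the number of subspaces that a feasible subspace correction method needs in order to avoid such points.

## 1 Introduction

Given data $y_1,\dots,y_n$, Majidi and Davies [6] construct a regression function in two stages. The taut string of Davies and Kovac [1] fixes the number $K$ of local extremes and their positions. A quadratic program, QP3, then selects the smoothest function of this shape whose cumulative sums stay in a tube around those of the data. It is solved by QSOR, a relaxation method which [6] bases on the dissertations [7] and [5] and accelerates by multigrid. A QSOR step adds a step function with at most four jumps to the current fit. Theorem 4.1 of [6] asserts convergence from every feasible starting vector.

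We ask how simple the steps of such a method can be. With both ends of the tube tied and $K\ge1$, exactly $K+4$ jumps are needed in the worst case, for every $n\ge 18K+16$. So the convergence theorem does not hold as stated, and no bound on the number of jumps that is independent of $K$ will restore it.

It is well known that relaxation may stop early when constraints couple the variables. Werner and Průša [11] study this for an arbitrary finite family of subspaces. The general remedy is to search along the elementary vectors of Rockafellar [9], as in Tseng and Yun [10] and Ramesh et al. [8], and we use this tool too. By itself it gives no bound independent of $n$, because the elementary vectors of QP3 have up to about $n/2$ jumps for every $K$. Our upper bound rests on a maximum principle for the particular smoothness functional. Our lower bounds have to be realized by this functional and by the shape which the taut string selects. For comparison, in shape constrained estimation without a tube, optimality can be tested one generator of the cone at a time [3]. The later work [2] avoids the quadratic program for numerical reasons and solves linear programs instead. We know of no earlier lower bound for QP3.

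Sections 2 and 3 define the problem, Sections 4 and 5 treat relaxation and multigrid, and Section 6 contains the proofs.

## 2 Taut string

Vectors of cumulative sums are indexed by $0,\dots,n$, so $Y_i=y_1+\dots+y_i$ and $F_i=f_1+\dots+f_i$. Intervals of indices are sets of integers. We write
$$\Delta F_i=F_{i+1}-2F_i+F_{i-1}=f_{i+1}-f_i\qquad(1\le i\le n-1)$$
and call $i$ a *knot* of $F$ if $\Delta F_i\ne0$. The knots of $F$ are the jumps of $f$.

The tube has the bounds $L_i=Y_i-\lambda_i$ and $U_i=Y_i+\lambda_i$. Throughout we take $\lambda_0=\lambda_n=0$, so that the fit is tied at both ends like the string. The taut string $V$ is the shortest path through the tube. By the Kuhn–Tucker conditions it is the vector in the tube for which
$$V_i=U_i\ \text{ if }\Delta V_i>0,\qquad V_i=L_i\ \text{ if }\Delta V_i<0. \tag{2.1}$$
We always assume that its derivative $v_i=V_i-V_{i-1}$ has $K\ge1$ interior local extremes. As in [6] they are located at the midpoints of the corresponding constancy intervals. This defines signs $\sigma_1,\dots,\sigma_{n-1}$, with $\sigma_i=1$ if $f_i\le f_{i+1}$ is required and $\sigma_i=-1$ if $f_i\ge f_{i+1}$ is required. The sequence $\sigma$ changes sign $K$ times.

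We call a problem *regular* if $\lambda_1=\dots=\lambda_{n-1}>0$ and the multiresolution condition of [6],
$$\Big|\sum_{i\in I}(y_i-v_i)\Big|\le c_n\sqrt{|I|},\qquad c_n=\frac{1.482}{\sqrt2}\,\operatorname{median}_i|y_{i+1}-y_i|\,\sqrt{2.5\log n},$$
holds on every interval $I$. The taut string method accepts such a tube without squeezing it. All our lower bounds hold for regular problems.

## 3 The smoothing problem

The problem QP3 is
$$\text{minimize }\ S(F)=\sum_{i=1}^{n-2}(\Delta F_{i+1}-\Delta F_i)^2\quad\text{subject to }\ L\le F\le U,\quad \sigma_i\Delta F_i\ge0 .$$
A *correction* is a vector $D$ with $D_0=D_n=0$. It is *feasible at $F$* if $F+D$ is feasible, and it *improves* $F$ if in addition $S(F+D)<S(F)$. Let
$$E=\{i:\ \sigma_j\neq\sigma_i\text{ for some } j\text{ with }|j-i|\le2\}$$
be the set of indices next to the extremes. It has at most $4K$ elements.

**Theorem 3.1** *QP3 has a unique solution. Every other feasible vector is improved by a correction with at most $K+4$ knots, at most four of which lie outside $E$.*

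In particular, with tied ends every problem is nondegenerate in the sense of [6].

## 4 Relaxation and QSOR

For $T\subset[1,n-1]$ let $\mathcal S_T$ be the space of corrections whose knots lie in $T$. Its dimension is $|T|$. For feasible $F$ let $R_TF$ be the minimizer of $S$ among the feasible vectors in $F+\mathcal S_T$. We consider the iteration
$$F^{k}=R_{T_k}F^{k-1}\qquad(k=1,2,\dots). \tag{4.1}$$

**Theorem 4.1** (convergence) *Let $T_k$ run cyclically through all sets with at most $K+4$ elements, or through all sets $E\cup T$ with $|T|\le4$. Then (4.1) converges to the solution of QP3 from every feasible $F^0$.*

One knot fewer is not enough. This is so in every order of relaxation and for the starting vector recommended in [6].

**Theorem 4.2** (sharpness) *For every $K\ge1$ there are an $n$ and a family of regular problems with $K$ local extremes, indexed by a parameter in an open real interval, with the following property. For any sequence of sets $T_k$ with $|T_k|\le K+3$, the iteration (4.1) started at the taut string converges to the solution for at most one value of the parameter.*

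If we may choose the starting vector, nothing need be assumed about how the steps are computed.

**Theorem 4.3** (fixed points) *Let $K\ge1$.*

*(a) For every $n\ge18K+16$ there are a regular problem with $K$ local extremes and a feasible $F$ which is not the solution, such that every nonzero feasible correction with at most $K+3$ knots increases $S$. Such an $F$ exists for all data in a nonempty open subset of $\mathbb R^n$.*

*(b) There is $c_K>0$ such that for all large $n$ there are a regular problem with $K$ local extremes and a feasible $F$ with*
$$S(F)\ge c_K\,n^{6/5}\min S,$$
*at which every nonzero feasible correction with at most $K+2$ knots increases $S$.*

A step of QSOR changes one coordinate of $F$ or adds an affine function on an interval. In either case it has at most four knots. In [6] the iteration is written out for one convexity interval, and one step length is left unspecified. We use only that each step is of one of these two kinds, retains feasibility and does not increase $S$. Then the vector $F$ of (a) is a fixed point of QSOR for every $K\ge1$ and every relaxation parameter, which contradicts Theorem 4.1 of [6]. By (b), for $K\ge2$ a fixed point can be rougher than the solution by an unbounded factor.

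The proof in [6] infers from stationarity that the coefficients of the affine correction vanish. They need not vanish if the constraints force the step length to be zero. Our examples are specially constructed and say nothing against the numerical results reported there.

A small case shows the mechanism. Take $n=14$, one maximum at $i=8$, and
$$f=(-G,0,0,0,0,0,0,7,7,7,7,7,-23,-87).$$
Let $F$ touch $U$ at $1$ and $10$, and $L$ at $5$ and $13$. For $G$ slightly larger than $30/7$, no step function with four jumps improves $f$. A small multiple of
$$(0,-9,3,3,3,3,3,-2,-2,-2,-2,-2,4,0)$$
does. The linear pieces of $F$ act as levers which turn about the points of contact, and they must all turn together.

## 5 Multigrid

Multigrid and domain decomposition methods take their corrections from a family of subspaces [12]. We consider methods in which each correction retains feasibility and does not increase $S$. (The cycle in [6] replaces the iterate by an interpolant, and no convergence theorem is claimed for it.)

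Call a finite family of subspaces *sufficient* for a class of problems if, in each of these problems, every feasible vector other than the solution is improved by a correction from one of the subspaces. This is necessary for convergence from every feasible start, even if the coarse problems are solved exactly. The subspaces below are arbitrary, so any coarse grids and any linear interpolation scheme are allowed.

**Theorem 5.1** *Let $K\ge1$ and $n\ge18K+16$. A family of subspaces of dimension at most $d$ which is sufficient for all regular problems with $K$ local extremes has at least*
$$\Big(\frac{n-4K-9}{d+K}\Big)^{K}$$
*members. If $K+4\le d\le n-1$, there is such a family with at most $(9n/d)^{K+4}$ members.*

For example, with $n=2048$ and $K=60$, more than $10^{13}$ coarse spaces of dimension $n/2$ are needed. If the spaces may depend on the positions of the extremes, far fewer will do, but only when their dimension is at least of the order of $K$.

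**Theorem 5.2** *Let $K\ge1$, $n\ge18K+16$ and $M=\lfloor (n-4)/(K+1)\rfloor-4$. There is a sequence $\sigma$ with $K$ sign changes such that every family of subspaces of dimension at most $d$ which is sufficient for the regular problems with this $\sigma$ has at least $M^{K+2-d}$ members. For every $\sigma$ with $K$ sign changes there is a sufficient family of at most $n^4$ subspaces of dimension at most $4K+4$.*

## 6 Proofs

For feasible $F$ put $g=\Delta F$ and $h_i=2g_i-g_{i-1}-g_{i+1}$, with the conventions $g_0=g_1$ and $g_n=g_{n-1}$. With inner products taken over $[1,n-1]$,
$$S(F+D)=S(F)+2\langle h,\Delta D\rangle+S(D). \tag{6.1}$$
A correction $D$ is *admissible* if its small positive multiples are feasible. This means that $D_i\ge0$ where $F_i=L_i$, that $D_i\le0$ where $F_i=U_i$, and that $\sigma_i\Delta D_i\ge0$ where $g_i=0$. It is a *descent direction* if also $\langle h,\Delta D\rangle<0$. A subspace contains an improving correction if and only if it contains a descent direction.

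Given integers $0\le z_0<b_1<z_1<\dots<b_r<z_r\le n$, there is a nonzero correction, unique up to a factor, which vanishes at the $z_j$ and outside $[z_0,z_r]$, and whose knots in $(z_0,z_r)$ are the $b_j$. We call it a *zigzag* with *zeros* $z_j$, *peaks* $b_j$ and *teeth* $[z_{j-1},z_j]$. It has at most $r+2$ knots, and its sign alternates from tooth to tooth. The moduli $s_j$ of its slopes at the $z_j$, taken within $[z_0,z_r]$, satisfy
$$s_{j-1}(b_j-z_{j-1})=s_j(z_j-b_j). \tag{6.2}$$

**Lemma 6.1** *Every correction $D$ is a sum of zigzags $w$ such that $w_iD_i>0$ where $w_i\ne0$, and $\Delta w_i\,\Delta D_i>0$ where $\Delta w_i\ne0$. In particular the summands are admissible if $D$ is, and their knots are knots of $D$.*

**Proof:** By [9], every vector of a subspace of $\mathbb R^m$ is a sum of nonzero vectors of that subspace which have minimal support and whose nonzero entries agree in sign with the given vector. Two such vectors with the same support are proportional. We apply this to the subspace of all pairs $(D,\Delta D)$. It remains to show that $D$ is a zigzag if $(D,\Delta D)$ has minimal support.

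Let $z_0+1$ be the first index where $D\ne0$. Let $z_1<z_2<\dots$ be the subsequent zeros of $D$, up to the first one, $z_r$, which is a knot or equals $n$. Each interval $(z_{j-1},z_j)$ is nonempty and contains a knot $b_j$ of $D$. The support and the knots of the resulting zigzag lie within those of $D$, so $D$ is a multiple of it. □

**Proof of Theorem 3.1:** We have $\min S>0$. Otherwise a solution has constant $\Delta F$, and the constant is zero since $\sigma$ takes both signs. The taut string would then be a straight line.

If $F$ and $F+D$ are different solutions then $S(D)=0$. So $\Delta D$ is a nonzero constant and $D_i\ne0$ for $0<i<n$. The solution $F+D/2$ then touches neither bound for $0<i<n$. Contracting it slightly towards the line through its end points retains feasibility and reduces $S$. This proves uniqueness.

Now let $F$ be feasible and not optimal.

*Step 1: choice of a direction.* Let $(\alpha,\beta)$ be a minimal interval outside which some descent direction vanishes, and let $\epsilon=\pm1$ be the sign of this direction at $\alpha+1$. Consider the linear program of minimizing $\langle h,\Delta D\rangle$ over the admissible $D$ which vanish outside $(\alpha,\beta)$ and have $D_{\alpha+1}=\epsilon$. By minimality of the interval no recession direction has negative cost. So the minimum is attained, and it is negative.

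Decompose a minimizer by Lemma 6.1. The summands vanishing at $\alpha+1$ have nonnegative cost, so one of the others, rescaled, is again a minimizer. We may therefore take a zigzag $D$ as minimizer, and then $z_0=\alpha$, $z_r=\beta$.

There are Lagrange multipliers $\mu,\nu$ with
$$\langle h,\Delta X\rangle=\langle\mu,\Delta X\rangle+\langle\nu,X\rangle\quad\text{for all }X\text{ vanishing outside }(\alpha+1,\beta). \tag{6.3}$$
Here $\sigma_i\mu_i\ge0$, $\mu_i=0$ unless $g_i=\Delta D_i=0$, and $\nu_i=0$ unless $D_i=0$. Call the teeth and zeros other than the first and the last *inner*, and put $\ell=h-\mu$. Taking unit vectors in (6.3) shows that $\ell$ is affine on each inner tooth. Moreover
$$\sigma_i\ell_i\le\sigma_ih_i,\quad\text{with equality if } g_i\ne0\text{ or }i\text{ is a peak}. \tag{6.4}$$

*Step 2: the inner zeros.* Let $p$ be an inner zero. Write $D=D^-+D^+$, where $D^-$ and $D^+$ are the parts to the left and right of $p$. Both satisfy all conditions for admissibility, except perhaps that on the second difference at $p$. There $\Delta D^-_p=D_{p-1}=-D_{p+1}$. If $g_p\ne0$, both parts are admissible and one is a descent direction, contrary to minimality. Hence
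$$g_p=0,\qquad h_p=-g_{p-1}-g_{p+1}.$$
By (6.3), $\langle h,\Delta D^+\rangle=\mu_p\Delta D_p^+$. If $\mu_p=0$, then $D^-$ has negative cost and so cannot be admissible. Thus
$$\ell_p=h_p\ \Longrightarrow\ \sigma_pD_{p+1}>0. \tag{6.5}$$

If $\sigma_p\ell_p\ge0$ and $\sigma_ph_p>0$, let $i(p)$ be a neighbour of $p$ with $\sigma_pg_{i(p)}<0$, so that $\sigma_{i(p)}=-\sigma_p$. Otherwise let $i(p)=p$. In both cases, using (6.4) in the second,
$$\sigma_{i(p)}\ell_p\le0. \tag{6.6}$$

*Step 3: each inner tooth uses up an extreme value.* We claim that $\sigma$ is not constant on $[i(p),i(q)]$ if $[p,q]$ is an inner tooth. This interval contains $(p,q)$. Suppose that $\sigma$ is constant on it, and by symmetry that the constant is $1$. Then $g\ge0$ on $[p,q]$, and $\ell\le0$ there by (6.6).

If $g$ had a positive maximum on $[p,q]$, then $\ell=h>0$ at the leftmost maximizer. Hence $g=0$ on $[p,q]$. At the peak $b$ we get $\ell_b=h_b=0$, so $\ell=0$ on $[p,q]$.

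Now $i(p)\ne p+1$ because $g_{p+1}=0$, and $i(p)\ne p-1$ because $\sigma$ is constant on $[i(p),i(q)]$. So $i(p)=p$ and $\sigma_p=1$. Since $\ell_p=0$, the definition of $i(p)$ gives $h_p\le0$, and (6.4) gives $h_p=0$. By (6.5) $D$ is positive on $(p,q)$, so $\Delta D_b<0$. This is not admissible, since $g_b=0$ and $\sigma_b=1$. The claim follows.

As $i(z_1)\le\dots\le i(z_{r-1})$, there are at most $K$ inner teeth. So $D$ has at most $K+4$ knots.

*Step 4: moving the inner peaks into $E$.* Let $[p,q]$ be an inner tooth with peak $b$. We find $b'\in(p,q)\cap E$ with $\mu_{b'}=0$ and with $g_{b'}\ne0$ or $\sigma_{b'}=\sigma_b$. For $j\in[p,q]$,
$$g_j\le0<\ell_j\ \Longrightarrow\ \sigma\text{ takes the value }-1\text{ on }[j-1,j+1], \tag{6.7}$$
since otherwise $g_j=0$ and $\ell_j\le h_j\le0$. There are three cases.

- Suppose $g\not\equiv0$ on $[p,q]$, say it is positive somewhere. A maximal run of positive values contains an index where $\ell=h>0$. As $\ell$ is affine, $\ell_j>0$ at one of the two indices $j$ bordering the run. Let $b'$ be the end of the run next to $j$ and apply (6.7).
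- Suppose $g\equiv0$ and $\ell\not\equiv0$ on $[p,q]$, and say $\sigma_b=1$. Then $\ell_b=0$ and $\ell_j>0$ at a neighbour $j$ of $b$. By (6.7) we can take $b'=b$.
- Suppose $g\equiv\ell\equiv0$ on $[p,q]$. Then $\mu=0$ on $(p,q)$. By Step 3 there is an index in $[p-1,q+1]$ where $\sigma\ne\sigma_b$. Move $b$ towards it as far as is possible without leaving $(p,q)$ or crossing a sign change of $\sigma$, and call the result $b'$.

Let $D'$ be the zigzag with the same zeros, first tooth and last peak as $D$, and with the inner peaks $b'$. It is admissible, and $\langle\mu,\Delta D'\rangle=\langle\nu,D'\rangle=0$. Applying (6.3) to $D'-D$ shows that $D'$ has the same cost as $D$. Only its knots $z_0,b_1,b_r,z_r$ can lie outside $E$. □

**Proof of Theorem 4.1:** This is the usual argument of Zangwill [13]. If $T\neq[1,n-1]$ then $S$ is positive definite on $\mathcal S_T$. So $R_TF$ is unique, and for $T=[1,n-1]$ this holds by Theorem 3.1. By [4], a nonempty polyhedron with a fixed constraint matrix depends Lipschitz continuously on its right-hand side. Hence $R_T$ is continuous on the compact feasible set.

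Let $F'$ be an accumulation point of the iterates at the ends of the cycles. By continuity a full cycle started at $F'$ does not decrease $S$. Therefore each $R_T$ in the cycle fixes $F'$, and $F'$ is the solution by Theorem 3.1. Thus $S(F^k)\to\min S$, and uniqueness gives $F^k\to F'$. □

**The examples.** All lower bounds come from one construction. A *pattern* is a sequence
$$2=a_0<p_0<a_1<\dots<a_K<p_K<a_{K+1}=n-2,\qquad a_s+3\le p_s\le a_{s+1}-2 .$$
Put $\varepsilon_s=(-1)^s$. Let $\sigma_i=\varepsilon_s$ for $a_s<i\le a_{s+1}$, and $\sigma_1=\sigma_2=1$, $\sigma_{n-1}=\varepsilon_K$. Let
$$I_0=\{a_s-1,\ a_s+2:\ 1\le s\le K\},\qquad I_1=I_0\cup\{1,n-1\}.$$
We use three corrections.

- $Z$ is the zigzag with zeros $1,p_0,\dots,p_K,n-1$, peaks $a_0,\dots,a_{K+1}$ and slope $1$ at $p_0$. It has $K+4$ knots, and $\Delta Z_1=2-p_0$, $\Delta Z_2=p_0-1$.
- $W$ is the zigzag with zeros $1,a_1+1,\dots,a_{K+1}+1$, peaks $a_1,\dots,a_{K+1}$ and $W_{a_1}=-1$. Then $\sigma_iW_i<0$ wherever $W_i\ne0$, and $\Delta W_{a_s}=\varepsilon_{s-1}\gamma_s$ with $\gamma_s>0$. Also $\sigma_i\Delta W_i<0$ for $i=1,n-1$.
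- $J$ has $J_1=J_{n-1}=0$, $\Delta J_i=\delta\sigma_i$ on $I_0$, and no other knots in $[2,n-2]$. Here $\delta>0$ is so small that $|J_i|\le|W_i|/2$ wherever $W_i\ne0$, and $|\Delta J_i|<|\Delta W_i|$ for $i=1,n-1$.

For $G,H>0$ let $B$ be the correction with $\Delta B_1=G-\Delta W_1$, $\Delta B_{n-1}=\varepsilon_KH-\Delta W_{n-1}$ and no other knots. Put
$$F=B+W,\qquad V=B+J .$$
The nonzero entries of $g=\Delta F$ are $g_1=G$, $g_{a_s}=\varepsilon_{s-1}\gamma_s$ for $1\le s\le K+1$, and $g_{n-1}=\varepsilon_KH$.

Take any constant radius $\lambda>2\max_i|J_i-W_i|$. Define the data by $Y_0=Y_n=0$ and
$$Y_i=\begin{cases}V_i-\sigma_i\lambda,& i\in I_1,\\ F_i+\sigma_i\lambda,& i\in\{p_0,\dots,p_K\},\\ V_i+(-1)^i\lambda/2&\text{for the other } i\in[1,n-1].\end{cases}$$
Note that $Y-B$ does not depend on $G$ or $H$. Finally put
$$\varphi(D)=\Delta D_1-\Delta D_2,\qquad \psi(D)=\varepsilon_K(\Delta D_{n-1}-\Delta D_{n-2}),$$
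so that $\varphi(Z)=-(2p_0-3)$. The example in Section 4 is the pattern $2,5,7,10,12$ with $H=32/3$, multiplied by $6$ and with a constant added to $f$.

**Lemma 6.2** *(a) $V$ is the taut string and yields the signs $\sigma$. The problem is regular if $n\ge18K+16$. The vector $F$ is feasible, and its cone $C$ of admissible corrections is given by*
$$D_1\le0,\quad \varepsilon_KD_{n-1}\le0,\quad \varepsilon_sD_{p_s}\ge0\ \ (0\le s\le K),\quad \sigma_i\Delta D_i\ge0\ \ (i\ne1,a_1,\dots,a_{K+1},n-1).$$

*(b) For all large $H$ there are $G^*>0$ and a linear functional $\Lambda$, both independent of $G$ and $\lambda$, such that at $F$*
$$\langle h,\Delta D\rangle=\Lambda(D)+(G-G^*)\varphi(D),\qquad \Lambda(Z)=0,\qquad\Lambda>0\text{ on }C\setminus\mathbb RZ. \tag{6.8}$$

*(c) Let finitely many subspaces be given, none of which contains $Z$. If $G-G^*$ is positive and small, then $F$ is not optimal, but every nonzero feasible correction from one of the subspaces increases $S$.*

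**Proof:** (a) We have $V-F=J-W$. This vanishes at $1$ and $n-1$, and it has the sign $\sigma_i$ on $I_0$ and at the $p_s$. By the choice of $\lambda$, both $V$ and $F$ lie in the tube. Within $[1,n-1]$, $V$ touches the boundary exactly on $I_1$, and $F$ touches it exactly at $1,p_0,\dots,p_K,n-1$.

The knots of $V$ are the points $i\in I_1$, and $\Delta V_i$ has the sign $\sigma_i$ there. So (2.1) holds. The local extremes of $v$ occupy the intervals $[a_s,a_s+2]$ for $1\le s\le K$, and their midpoints $a_s+1$ give the signs $\sigma$. Hence $F$ is feasible with the stated cone.

Every sum of residuals over an interval has modulus at most $2\lambda$. Further, $|y_{i+1}-y_i|=|\Delta Y_i|=2\lambda$ unless $i$ is within distance one of $I_1\cup\{p_0,\dots,p_K\}$. This excludes at most $9K+7$ of the $n-1$ indices. For $n\ge 18K+16$ the median is therefore $2\lambda$, and $c_n>2\lambda$.

(b) Write $\gamma=\gamma_{K+1}$. The vector $h$ is given by
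$$h_1=G,\quad h_2=-G,\quad h_{a_s}=2\varepsilon_{s-1}\gamma_s,\quad h_{a_s\pm1}=-\varepsilon_{s-1}\gamma_s\quad(1\le s\le K),$$
$$(h_{n-3},h_{n-2},h_{n-1})=\varepsilon_K(-\gamma,\ 2\gamma-H,\ H-\gamma),$$
and vanishes elsewhere. Put $A_K=(n-1-p_K)(2H-3\gamma)-H+\gamma$, and for $s=K,\dots,1$ put
$$\kappa_s=\frac{A_s-2\gamma_s}{p_s-a_s},\qquad A_{s-1}=\kappa_s(a_s-p_{s-1})-2\gamma_s. \tag{6.9}$$
These are affine functions of $H$ with positive slopes. Take $H$ so large that
$$H>2\gamma,\qquad \kappa_s>3\gamma_s\quad(1\le s\le K), \tag{6.10}$$
and put $G^*=A_0/(2p_0-3)>0$. Define $\ell$ by $\ell_0=\ell_n=0$ and
$$\ell_i=\begin{cases}G^*(3-2i),&1\le i\le p_0,\\ \varepsilon_{s-1}\big(2\gamma_s+\kappa_s(i-a_s)\big),&p_{s-1}\le i\le p_s,\\ \varepsilon_K\big(H-\gamma-(n-1-i)(2H-3\gamma)\big),&p_K\le i\le n-1.\end{cases}$$
The formulae agree at $p_s$, where the value is $-\varepsilon_sA_s$.

Let $h^*$ be $h$ for $G=G^*$ and put $\Lambda(D)=\langle h^*,\Delta D\rangle$. This gives the first equation of (6.8). Summation by parts gives
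$$\Lambda(D)=\langle h^*-\ell,\Delta D\rangle+\langle\Delta\ell,D\rangle. \tag{6.11}$$

We have $\ell=h^*$ at the knots of $Z$. At every other index $\sigma_i(h_i^*-\ell_i)>0$, as follows.

- On $[3,p_0]$ we have $\ell<0=h^*$.
- On $[p_{s-1},a_s)$, $1\le s\le K$, we have $\sigma_i\ell_i\le2\gamma_s-\kappa_s<-\gamma_s\le\sigma_ih_i^*$.
- On $(a_s,p_s]$, $1\le s\le K$, we have $\sigma_i\ell_i<0\le\sigma_ih_i^*$.
- On $[p_K,n-3]$ we have $\sigma_i\ell_i\le5\gamma-3H<-\gamma\le\sigma_ih^*_i$.

The knots of $\ell$ are the zeros of $Z$. We have $\Delta\ell_1=-3G^*<0$ and $\varepsilon_K\Delta\ell_{n-1}=4\gamma-3H<0$. Also $\varepsilon_s\Delta\ell_{p_s}>0$, because $\varepsilon_s\ell$ decreases before $p_s$ and increases after it.

So for $D\in C$ every term in (6.11) is nonnegative. All terms vanish exactly when $D$ vanishes at the zeros of $Z$ and has no knots other than those of $Z$. This means that $D\in\mathbb RZ$.

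(c) We have $Z\in C$ and $\varphi(Z)<0$, so $Z$ is a descent direction for $G>G^*$. The unit vectors of $C$ which lie in one of the subspaces form a compact set on which $\Lambda>0$. For small $G-G^*$ we have $\langle h,\Delta D\rangle>0$ on this set. Now use (6.1). □

**Proof of Theorem 4.2:** We show that, after subtracting $B$, the solution depends on $G$ while the iterates do not.

*Step 1: choice of the pattern.* For large $Q$ there are $2K+2$ distinct primes in $[Q,2Q]$. Let $\Sigma$ be their sum, $q'$ the largest and $q''$ another one. Choose the pattern for which $2p_0-3=q'$, $2(n-p_K)-3=q''$, and the $2K$ numbers $a_s-p_{s-1}$, $p_s-a_s$ $(1\le s\le K)$ are the remaining primes. For large $Q$ we have $18K+16\le n<Q^2/2$ and
$$n=\Sigma-\tfrac12(q'+q'')+3<\Sigma-\tfrac12q'. \tag{6.12}$$
By (6.2),
$$\Big|\frac{\varphi(Z)}{\psi(Z)}\Big|=\frac{q'}{q''}\prod_{s=1}^K\frac{p_s-a_s}{a_s-p_{s-1}}, \tag{6.13}$$
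which is a reduced fraction containing all $2K+2$ primes.

We claim that no zigzag $w$ with at most $K+3$ knots and $\varphi(w)\psi(w)\ne0$ has $|\varphi(w)/\psi(w)|$ equal to (6.13). Note that a positive integer not exceeding $2n$ is divisible by at most one of the primes.

If $w$ has one tooth, scale it so that $s_0=z_1-b_1$. Then $\varphi(w)$ and $\psi(w)$ are integers of modulus at most $2n$, and they account for at most two primes.

Let $w$ have $r\ge2$ teeth. Since $\varphi(w)\ne0$, the possibilities at the left end are
$$\frac{|\varphi(w)|}{s_1}=\begin{cases}(z_1-b_1)/(b_1-z_0),& z_0\in\{1,2\},\ b_1\ge3,\\ z_1/b_1,&z_0=0,\ b_1\in\{1,2\},\\ 2z_1-3,&z_0=1,\ b_1=2.\end{cases}$$
Call the end *special* in the last case. The mirror images hold for $|\psi(w)|/s_{r-1}$, and
$$s_1/s_{r-1}=\prod_{j=2}^{r-1}(z_j-b_j)/(b_j-z_{j-1}).$$
Up to a power of two, $|\varphi(w)/\psi(w)|$ is thus a quotient of products of integer factors not exceeding $2n$. These factors belong to non-overlapping subintervals of $[0,n]$. Each equals the length of its interval, except that the factor of a special end is only known to be less than twice that length. If the quotient equals (6.13), each prime divides a different factor.

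If at most one end is special, this gives $n\ge\Sigma-q'/2$, contrary to (6.12). If both are special, $w$ has $r+2$ knots, so $r\le K+1$ and there are only $2r-2\le2K$ factors. This proves the claim.

*Step 2: the iterates.* Fix $\lambda$ and write vectors in the tube as $B+X$. Then $X$ ranges over a bounded set independent of $G$ and $H$. At $B+X$,
$$\langle h,\Delta w\rangle=G\varphi(w)+H\psi(w)+e(X,w), \tag{6.14}$$
where $e(X,w)$ does not depend on $G$ or $H$ and is bounded for fixed $w$. Taking $X=W$, $w=Z$ and $G=G^*$ shows that
$$G^*/H\to\xi:=-\psi(Z)/\varphi(Z)\ne0\qquad(H\to\infty).$$

Up to positive factors there are finitely many zigzags $w$ with at most $K+3$ knots. By Step 1 each has $\varphi(w)=0$ or $\xi\varphi(w)+\psi(w)\ne0$. We can therefore fix $H$ so large that, for all these $w$ and all $X$, the sign of (6.14) does not depend on $G\in[G^*,G^*+1]$. For large $H$ we also have $\Delta(B+X)_1>0$ throughout the tube. This is the only constraint on $X$ that involves $G$. So the feasible $X$ and their admissible cones do not depend on $G$.

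By Lemma 6.1, $\mathcal S_T$ contains a descent direction if and only if it contains one which is a zigzag. For $|T|\le K+3$ it follows that the map $X\mapsto R_T(B+X)-B$ does not depend on $G$. Neither does $V-B=J$. Hence the whole sequence $F^k-B$ is the same for all $G\in[G^*,G^*+1]$.

*Step 3: the solutions.* Put $\tau=(G-G^*)(2p_0-3)/S(Z)$. For small $G-G^*>0$ the vector $F+\tau Z$ is feasible. Its active constraints are those of $F$ without the sign constraint at $2$, so its admissible cone is $C+\mathbb RZ$. At this vector
$$\langle h,\Delta D\rangle=\Lambda(D)+(G-G^*)\Lambda'(D)$$
with a fixed linear functional $\Lambda'$, and $\Lambda'(Z)=0$ by the choice of $\tau$. Modulo $\mathbb RZ$, the functional $\Lambda$ is positive on the nonzero elements of this closed cone. By compactness there is $\eta\in(0,1)$ such that no descent direction exists for $G\in(G^*,G^*+\eta)$.

For these $G$ the solution minus $B$ is $W+\tau Z$, which is different for different $G$. The common sequence $F^k-B$ can converge to at most one of these vectors. □

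**Proof of Theorem 4.3:** (a) Take any pattern and apply Lemma 6.2(c) to the spaces $\mathcal S_T$ with $|T|\le K+3$.

Exactly $n-1$ constraints define $C$. They are linearly independent, since a correction satisfying all of them with equality is a multiple of $Z$ with $\Delta D_2=0$. For nearby data the same equations therefore define a nearby feasible vector with the same cone. The taut string keeps its knots and their signs, because $V$ touches the bounds only at its knots. The strict inequalities which gave regularity and Lemma 6.2(c) persist.

(b) Let $G\ge G^*$ and let $D$ be a descent direction at $F$. By (6.8), $\varphi(D)<0$, so $D$ does not vanish identically on $[1,a_1]$. It is convex there, with $D_1\le0\le D_{p_0}$. Hence $D_{a_1}>0$. For $s=1,\dots,K$ in turn, $\varepsilon_sD$ is convex on $[a_s,a_{s+1}]$ with $\varepsilon_sD_{a_s}<0\le\varepsilon_sD_{p_s}$, and so $\varepsilon_sD_{a_{s+1}}>0$. Finally $\varepsilon_KD_{n-1}\le0$.

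The $K+4$ chords of $D$ between the points $0,1,a_1,\dots,a_{K+1},n-1,n$ therefore have slopes of alternating sign, and only the first and the last slope can be zero. So $D$ has at least $K+3$ knots. A nonzero correction with fewer knots has $S(D)>0$. If it is feasible, it increases $S$ by (6.1).

It remains to choose the parameters. Let $a_{s+1}-a_s=5$ for $1\le s\le K$, and $p_s=a_{s+1}-2$ for $0\le s\le K$. Constants below depend only on $K$. The restrictions of $Z$ to $[p_0,n]$ and of $W$ to $[a_1,n]$ are translates of fixed vectors. Also $1\le\gamma_1\le2$ and $|W_{a_1-1}|\ge1/2$. So (6.10) holds with a constant $H$, and $G^*$ is bounded. There is a constant $\tau_0>0$ with
$$\tau_0|Z_i|\le|W_i|/2\ \ (i\in I_0),\qquad \tau_0|\Delta Z_i|\le|g_i|\ \ (i=a_1,\dots,a_{K+1},n-1). \tag{6.15}$$
Put
$$k=\lfloor n^{2/5}\rfloor,\qquad G=\frac{\tau_0(p_0-1)}{k},\qquad \rho_j=\frac{2G(k+1-j)}{k(k+1)}\quad(1\le j\le k).$$
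Then $\sum_j\rho_j=G$. For large $n$ we have $G\ge G^*$, and $S(F)\ge G^2\ge c\,n^{6/5}$.

We now spread the jump $G$ over $k$ points. Let $Z^{(j)}$ be the zigzag obtained from $Z$ by moving the first peak to $j$, leaving it unchanged on $[p_0,n]$. Then $\Delta Z^{(j)}_j=(p_0-1)/(j-1)$ and $\Delta Z^{(j)}_1=1-\Delta Z^{(j)}_j$. Put
$$D=\sum_{j=2}^k\tau_jZ^{(j)},\qquad\tau_j=\frac{\rho_j(j-1)}{p_0-1},\qquad\tau=\sum_{j=2}^k\tau_j\le\tau_0.$$
On $[1,p_0]$ we have $\Delta(F+D)=(\rho_1+\tau,\rho_2,\dots,\rho_k,0,\dots,0)$, and on $[p_0,n]$ we have $D=\tau Z$. By (6.15), $F+D$ satisfies the sign constraints and $\sigma_i(F+D)_i\le\sigma_iV_i$ on $I_0$. It agrees with $F$ at the points of contact. All remaining bounds hold if we take $\lambda$ large enough. Therefore
$$\min S\le S(F+D)=O(G^2/k^3+1)=O(1).\qquad\square$$

**Proof of Theorem 5.1:** By Lemma 6.2(c), the zigzag $Z$ of every pattern lies in some member of a sufficient family. The restriction of $\Delta Z$ to $[3,n-3]$ has the support $\{a_1,\dots,a_K\}$. The only condition on this set is that the $K+1$ gaps $a_{s+1}-a_s$, whose sum is $n-4$, are at least $5$. So there are $\binom{n-4K-9}{K}$ such supports.

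The vectors of a space of dimension at most $d$ have at most $\binom{d+K}{K}$ different supports of size at most $K$. This is a standard deletion and contraction count. It is clear for the zero space and for $K=0$. Otherwise choose a coordinate which does not vanish on the whole space. The supports omitting it come from a space of dimension at most $d-1$. Those containing it become, when it is deleted, supports of size at most $K-1$ in a space of dimension at most $d$. Induction and Pascal's identity give the count.

The family thus has at least $\binom{n-4K-9}{K}\big/\binom{d+K}{K}$ members. If $n-4K-9\ge d+K$ this implies the stated bound, and otherwise the bound is trivial.

For the upper bound divide $[1,n-1]$ into blocks of length $\lfloor d/(K+4)\rfloor$, the last possibly shorter. There are at least $K+4$ and at most $3(K+4)n/d$ blocks. By Theorem 3.1 the spaces $\mathcal S_T$, with $T$ a union of $K+4$ blocks, are sufficient. Their number is at most $(3en/d)^{K+4}\le(9n/d)^{K+4}$. □

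**Proof of Theorem 5.2:** Fix $a_1,\dots,a_K$ with all gaps at least $M+4$. This fixes $\sigma$, and we can let each $p_s$ range over $M$ values. The resulting $M^{K+1}$ zigzags $Z$ must each lie in some member of the family. Scale them so that $Z_{a_0}=-1$. The ratio
$$Z_{a_{s+1}}/Z_{a_s}=-(a_{s+1}-p_s)/(p_s-a_s)$$
takes $M$ values and determines $p_s$.

Consider a subspace of dimension at most $d$ containing one of these zigzags, and on it the functionals $x_s(D)=D_{a_s}$. As $x_0\ne0$, all but at most $d-1$ of $x_1,\dots,x_{K+1}$ are linear combinations of their predecessors. Determine $Z_{a_1},Z_{a_2},\dots$ in turn. There is a choice at no more than $d-1$ stages, each time among at most $M$ values. So the subspace contains at most $M^{d-1}$ of the zigzags, and the family has at least $M^{K+2-d}$ members.

The last assertion follows from Theorem 3.1 with the spaces $\mathcal S_{E\cup T}$, $|T|=4$. □

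## Bibliography

1. P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 29:1–65, 2001.
2. P. L. Davies, A. Kovac and M. Meise. Nonparametric regression, confidence regions and regularization. *Annals of Statistics*, 37:2597–2625, 2009.
3. P. Groeneboom, G. Jongbloed and J. A. Wellner. The support reduction algorithm for computing non-parametric function estimates in mixture models. *Scandinavian Journal of Statistics*, 35:385–399, 2008.
4. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.
5. M. Löwendick. On Smoothing under Bounds and Geometric Constraints. *Dissertation, Universität Essen*, 2000. Cited after [6].
6. A. Majidi and L. Davies. Nonparametric regression subject to a given number of local extreme value. In *Algorithms for Approximation IV*, University of Huddersfield, 2002.
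7. L. Metzner. Facettierte Nichtparametrische Regression. *Dissertation, Universität Essen*, 1997. Cited after [6].
8. A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington and J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169, 2023.
9. R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and its Applications*, 104–127. University of North Carolina Press, 1969.
10. P. Tseng and S. Yun. Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. *Journal of Optimization Theory and Applications*, 140:513–535, 2009.
11. T. Werner and D. Průša. Relative interior rule in block-coordinate minimization. arXiv:1910.09488, 2019.
12. J. Xu. Iterative methods by space decomposition and subspace correction. *SIAM Review*, 34:581–613, 1992.
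13. W. I. Zangwill. *Nonlinear Programming: A Unified Approach.* Prentice-Hall, Englewood Cliffs, 1969.
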